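# Large deviations of the Lifted Curie-Weiss dynamics in the thermodynamic limit: the Level 2 as a least concave majorant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Skew-Detailed-Balance Lifted Markov chain of Turitsyn, Chertkov and Vucelja, the magnetization of the Curie-Weiss model can reverse its direction only while it climbs the free-energy landscape. We ask what this rule does to the probability of a macroscopic sampling error. For $N$ spins observed during a time $T$, we prove a large deviation principle at speed $NT$ for the empirical measure of the magnetization, with $N$ and $T$ diverging at arbitrary relative rates, and we compute the rate function at all temperatures. Its detailed-balance counterpart is linear in the empirical measure. The lifted rate function is instead nonlocal, and is given by a least concave majorant. An additional switching rate of order $e^{-\lambda N}$ turns this majorant into a taut string in a tube of width $\lambda$. The lifted rate function always dominates the detailed-balance one. For a small time-averaged magnetization $x$, the detailed-balance costs $x^2$ at high temperature and $x^6$ at criticality become $|x|$ and $|x|^3$.

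## I. Introduction

The output of a Monte-Carlo simulation of duration $T$ is a histogram. For the intensive magnetization $m(t)$ of $N$ spins, this is the empirical measure

$$\rho_T=\frac1T\int_0^T dt\ \delta_{m(t)} .\tag{1}$$

The probability of a wrong histogram is governed by the Donsker-Varadhan rate function at Level 2 [1], which can therefore be used to compare reversible and non-reversible algorithms [2]. Lifted Markov chains [3,4] are non-reversible algorithms that keep a direction of motion $\sigma=\pm$ in memory. For the Curie-Weiss model, the standard example is the Skew-Detailed-Balance chain of Turitsyn, Chertkov and Vucelja [5], whose typical fluctuations converge to a zig-zag, or run-and-tumble, process [6].

Monthus [7] wrote the Level 2.5 of this chain, that is, the joint rate function of densities and flows. She obtained an explicit Level 2 only after replacing the chain by a run-and-tumble process. The Level 2 of the zig-zag process was also studied by Bierkens, Nyquist and Schlottke [8], who showed that additional switching lowers the rate function. Other comparisons between lifted and reversible chains concern asymptotic variances [9,10], or spectra and Kemeny times [11].

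For reversible dynamics, the Level 2 simplifies at large $N$: each value of $m$ has its own cost per spin and per unit time, and these costs add up [12,13]. The analogous weak-noise limit is also understood for elliptic non-reversible diffusions, where periodic orbits come into play [14,15,16]. None of these results covers the lifted chain. Its switching rates vanish on whole intervals, so $\sigma$ cannot be averaged out locally. The run-and-tumble approximation discards the fluctuations of the holding times, which matter at this scale.

In this paper we answer the following question: *for large $N$ and $T$, how likely is the lifted chain to produce a given macroscopically wrong histogram?* For a smooth positive density $\rho$, the answer is

$$\mathbb P(\rho_T\simeq\rho)\approx e^{-NT\,\mathcal I[\rho]},\qquad \mathcal I[\rho]=\int_{-1}^1 dm\,\big[R\rho-e^{Y'}\big].\tag{2}$$

Here $R$ and $g$ are the maximum and the geometric mean of the two spin-flip rates per spin. The function $Y$ is the **least concave majorant of the primitive of $\ln(g\rho)$**, taken uphill on each monotonic branch of the landscape. We prove this for arbitrary measures, any number of wells, and additional switching rates of any exponential order.

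Section II recalls the two dynamics. Section III computes the scaled cumulant generating function from the cycles of the lifted chain, and section IV gives the explicit Level 2. Section V compares it with detailed balance, section VI treats the time-averaged magnetization, and section VII concludes. Three appendices complete the proofs of section IV.

## II. Reminder on the two Markov chains for the magnetization

### A. Detailed-Balance chain and its landscape

Take $N$ even and the ferromagnetic coupling equal to one. In the Detailed-Balance (DB) chain of [7], the magnetization $m\in\{-1,-1+\frac2N,\dots,1\}$ jumps to $m\pm\frac2N$ at rate $Nw^\pm(m)$, where

$$w^\pm(m)=\frac{1\mp m}{2}\,\alpha^\pm(m),\qquad \alpha^\pm(m)=e^{\pm\beta m}.\tag{3}$$

The effective potential $V$ and the functions $R\ge g$ are defined by

$$V'=\frac12\ln\frac{w^-}{w^+},\qquad R=\max(w^+,w^-),\qquad g=\sqrt{w^+w^-},\tag{4}$$

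with $V'(\pm1)=\pm\infty$. For the Curie-Weiss rates, $V'(m)=\operatorname{artanh}m-\beta m$ and $g(m)=\frac12\sqrt{1-m^2}$.

Theorems 1 to 3 and Corollary 4 use only the following property.

**(H)** *The functions $\alpha^\pm$ are continuous and strictly positive on $[-1,1]$. The function $V'$ has finitely many zeros and changes sign at each of them.*

Let $\mathcal C$ be the set of local minima of $V$. The zeros of $V'$ cut $[-1,1]$ into closed intervals, which we call *hillsides*. Each hillside has exactly one endpoint $c\in\mathcal C$, its *foot*. Functions on a hillside are written in the uphill coordinate $y=|m-c|\in[0,\ell]$. The Curie-Weiss model has two hillsides for $\beta\le1$ and four for $\beta>1$.

### B. Skew-Detailed-Balance Lifted chain on the ladder

From the state $z=(m,\sigma)$, the lifted chain has two possible moves:

(i) along a rail of the ladder, towards $(m+\frac{2\sigma}{N},\sigma)$, at rate $Nw^\sigma(m)$;

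(ii) along a rung, towards $(m,-\sigma)$, at rate $Ns^\sigma(m)$, where

$$s^\sigma(m)=R(m)-w^\sigma(m)+\eta_N .\tag{5}$$

The total exit rate is $N(R+\eta_N)$. The chain is irreducible, and its steady state gives half of the equilibrium distribution to each rail.

The chain of [5,7] has $\eta_N=0$ and can switch only where $\sigma V'(m)>0$. We allow a *refreshment* $\eta_N\ge0$ such that

$$\eta_N\to0,\qquad -\frac1N\ln\eta_N\to\lambda\in[0,+\infty].\tag{6}$$

The original chain has $\lambda=\infty$, and a refreshment that decays as a power of $N$ has $\lambda=0$.

### C. Level 2 at finite size and its limit for the Detailed-Balance chain

Let $\mathcal P$ be the compact space of probability measures on $[-1,1]$ with the weak topology, and write $\rho(O)=\int O\,d\rho$. For either chain, with generator $\mathcal L$, let $\mu_N[O]$ be the Perron eigenvalue of $\mathcal L+NO$, where $O\in C[-1,1]$. At fixed $N$, the Level 2 rate function $I_N$ of $\rho_T$ is convex and satisfies [1]

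$$I_N[\rho]=\sup_O\big(N\rho(O)-\mu_N[O]\big),\qquad \mu_N[O]=\max_\rho\big(N\rho(O)-I_N[\rho]\big).\tag{7}$$

For the DB chain one has the known result (see [12,13])

$$\frac{\mu_N[O]}N\to\Lambda^{DB}[O]=\max(O-\psi),\qquad \psi=\big(\sqrt{w^+}-\sqrt{w^-}\big)^2,\tag{8}$$

whose Legendre transform is $\mathcal I^{DB}[\rho]=\rho(\psi)$.

Indeed, after symmetrization, $\mathcal L+NO$ is tridiagonal with nonnegative off-diagonal entries and row sums $N(O-\psi+o(1))$. The largest row sum gives the upper bound. The Rayleigh quotient of the indicator of $\lfloor\sqrt N\rfloor$ consecutive sites near a maximum of $O-\psi$ gives the lower bound.

## III. Scaled cumulant generating function of the Lifted chain for large $N$

### A. Statement of the result

Call $u\in L^1[-1,1]$ *admissible* if, on every hillside,

$$\int_0^{y}u\le0\quad\text{and}\quad\int_{y_1}^{y_2}u\le\lambda\qquad\text{for all } y\in[0,\ell],\quad 0\le y_1\le y_2\le\ell.\tag{9}$$

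Let $\mathcal D_\lambda$ be the set of continuous functions $D>0$ on $[-1,1]$ for which $\ln(g/D)$ is admissible. Two properties follow at once.

(a) An integrable function below an admissible one is admissible. Hence $\mathcal D_\lambda$ is stable under increasing $D$, and it contains every continuous positive $D\ge g$.

(b) If $D\in\mathcal D_\lambda$, then $D\ge g$ on $\mathcal C$. If moreover $\lambda=0$, then $D\ge g$ everywhere.

**Theorem 1.** *For every $O\in C[-1,1]$, the lifted chain satisfies*

$$\lim_{N\to\infty}\frac{\mu_N[O]}{N}=\Lambda_\lambda[O]\equiv\inf\{\mu:\ R+\mu-O\in\mathcal D_\lambda\}.\tag{10}$$

Note that $\max(O-R)\le\Lambda_\lambda[O]\le\max O$. The rest of this section proves the theorem.

### B. Weights of the cycles of the ladder

Fix $\mu>\max(O-R)$ and put $D=R+\mu-O>0$. Let $A$ be the nonnegative matrix with entry $w^\sigma(m)/(D(m)+\eta_N)$ on the rail edge leaving $(m,\sigma)$, and entry $s^\sigma(m)/(D(m)+\eta_N)$ on the rung leaving it. Then

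$$(\mathcal L+NO-N\mu)f=N(D+\eta_N)(Af-f).\tag{11}$$

Pairing with the positive left Perron vector gives two criteria for a nonzero $f\ge0$. If $Af\ge f$, then $\mu_N\ge N\mu$. If $Af\le f$, then $\mu_N\le N\mu$.

Since each rail is one-way, every simple cycle is a rectangle. It runs from $a$ to $b\ge a$ on the rail $+$, switches, runs back to $a$, and switches again. Its weight, the product of the entries of $A$ along it, is

$$\omega_N(a,b)=\frac{s^-(a)\,s^+(b)}{(D(a)+\eta_N)(D(b)+\eta_N)}\prod_{a\le m<b}\frac{w^+(m)\,w^-(m+\frac2N)}{(D(m)+\eta_N)(D(m+\frac2N)+\eta_N)}.\tag{12}$$

The logarithm of the product is a Riemann sum of mesh $2/N$. Its only singular terms, $\ln(1\mp m)$, are monotonic and produce an error $O(\ln N)$. Hence, uniformly in $a\le b$,

$$\omega_N(a,b)=s^-(a)\,s^+(b)\,\exp\Big(N\int_a^b\ln\frac gD\,dm+o(N)\Big).\tag{13}$$

### C. Lower bound from a single cycle

The Perron eigenvalue is at least every diagonal entry, so $\liminf\mu_N/N\ge\max(O-R)$. It remains to treat $\max(O-R)<\mu<\Lambda_\lambda[O]$.

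For such $\mu$, the function $\ln(g/D)$ violates (9) on some hillside. Suppose that $V'>0$ inside it, the other case being its mirror image.

(i) If the first inequality fails, continuity gives $a$ slightly to the left of the foot and $b$ inside the hillside such that $\int_a^b\ln(g/D)>0$. Since $V'(a)<0<V'(b)$, both switching factors stay bounded away from zero near these points.

(ii) If the second inequality fails, then $\lambda<\infty$, and $\int_a^b\ln(g/D)>\lambda$ for some $a<b$ inside the hillside. The factor $s^+$ stays bounded away from zero near $b$, and $s^-\ge\eta_N=e^{-N\lambda+o(N)}$.

In both cases, (13) gives a cycle $z_0,\dots,z_{L-1},z_0$ of weight at least one for large $N$. Set $f(z_0)=1$, set $f(z_{i+1})=f(z_i)/A(z_i,z_{i+1})$ for $i<L-1$, and set $f=0$ elsewhere. Then $Af\ge f$, so $\mu_N\ge N\mu$.

### D. Upper bound from all the cycles

Let $n(a,b)=\mathbb 1_{V'(a)\ge0}+\mathbb 1_{V'(b)\le0}$. This counts the switches of the cycle that need refreshment, so that $s^-(a)s^+(b)\le C\eta_N^{\,n(a,b)}$. Every admissible $u$ satisfies

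$$\int_a^b u\,dm\le n(a,b)\,\lambda,\qquad\text{with the convention } 0\cdot\infty=0.\tag{14}$$

To see this, cut $[a,b]$ at the zeros of $V'$. A piece containing the foot of its hillside contributes at most $0$, and any other piece contributes at most $\lambda$. For a piece of the second kind, the endpoint nearest to the foot is interior to the hillside. This endpoint is therefore either $a$ with $V'(a)>0$, or $b$ with $V'(b)<0$.

Now let $\mu>\Lambda_\lambda[O]$. There exist $D_0\in\mathcal D_\lambda$ and $\kappa>0$ with $D\ge e^{2\kappa}D_0$. Define $\hat A$ by multiplying the rail entries of $A$ by $e^{\kappa}$ and the rung entries by $(1-e^{-\kappa})^{-1}$. A cycle has $N(b-a)$ rail edges, so its new weight satisfies, uniformly in $a\le b$,

$$\frac1N\ln\hat\omega_N(a,b)\le\frac{n(a,b)}N\ln\eta_N+\int_a^b\ln\frac g{D_0}\,dm-\kappa(b-a)+o(1).\tag{15}$$

We claim that $\hat\omega_N\le1$ for all cycles when $N$ is large. Otherwise, along a subsequence, there are cycles of weight larger than one with $(a_N,b_N)\to(a,b)$ and with $n(a_N,b_N)=n$ constant. Each possible case gives a contradiction.

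(i) If $n\lambda=\infty$, the right side of (15) tends to $-\infty$.

(ii) If $n\lambda<\infty$ and $a<b$, its upper limit is at most $-\kappa(b-a)<0$, by (14).

(iii) If $0<n\lambda<\infty$ and $a=b$, its limit is $-n\lambda<0$.

(iv) If $n\lambda=0$ and $a=b$, then either $\lambda=0$ or $n=0$. In the latter case $[a_N,b_N]$ contains a local minimum of $V$, so $a\in\mathcal C$. In both cases property (b) gives $g(a)\le D_0(a)$. After the modification, the factors of the product in (12) converge uniformly to $e^{2\kappa}g(a)^2/D(a)^2<1$. Moreover $s^-(a_N)s^+(b_N)\to(R-w^-)(a)\,(R-w^+)(a)=0$. Hence $\hat\omega_N\to0$.

We finish with the usual potential of max-plus algebra [17]. Let $f(z)\ge1$ be the largest $\hat A$-weight of a path starting at $z$, the empty path included. It is finite by the claim, and $\hat A(z,z')f(z')\le f(z)$ on every edge. Each state has at most one outgoing rail edge and one outgoing rung, so

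$$Af\le e^{-\kappa}f+(1-e^{-\kappa})f=f.$$

Therefore $\mu_N\le N\mu$ for large $N$, which proves Theorem 1. ∎

## IV. Explicit large deviations at Level 2 for large $N$ and large $T$

### A. Large deviation principle in the joint limit

The substitution $O=R+\mu-D$ gives the Legendre transform of (10):

$$\mathcal I_\lambda[\rho]\equiv\sup_O\big(\rho(O)-\Lambda_\lambda[O]\big)=\rho(R)-\inf_{D\in\mathcal D_\lambda}\rho(D).\tag{16}$$

**Theorem 2.** *Let $N$ and $T$ tend to infinity, with no relation between them. For every closed $\mathcal F\subset\mathcal P$ and every open $\mathcal G\subset\mathcal P$,*

$$\begin{aligned}\limsup\frac1{NT}\ln\max_z\mathbb P_z(\rho_T\in\mathcal F)&\le-\inf_{\mathcal F}\mathcal I_\lambda,\\ \liminf\frac1{NT}\ln\min_z\mathbb P_z(\rho_T\in\mathcal G)&\ge-\inf_{\mathcal G}\mathcal I_\lambda ,\end{aligned}\tag{17}$$

*where $z$ is the initial state. Moreover $I_N/N$ Γ-converges to $\mathcal I_\lambda$. The same statements hold for the DB chain with $\mathcal I^{DB}$.*

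The proof is in Appendix A.

### B. Explicit form of the rate function

Decompose $\rho=\rho_{ac}(m)\,dm+\rho_s$ into its absolutely continuous and singular parts, and put $h=g\rho_{ac}$. If $\ln h$ is integrable, define on each hillside $\Phi(y)=\int_0^y\ln h$. The *taut string* $Y$ is the absolutely continuous function with the shortest graph among those satisfying

$$\Phi\le Y\le\Phi+\lambda,\qquad Y(0)=0,\qquad Y(\ell)=\Phi(\ell).\tag{18}$$

For $\lambda=\infty$, it is the least concave majorant of $\Phi$. Setting $j=e^{Y'(y)}$ on each hillside defines a function $j$ almost everywhere on $[-1,1]$.

**Theorem 3.** *For $\lambda=0$,*

$$\mathcal I_0[\rho]=\int(R-g)\,d\rho .\tag{19}$$

*For $0<\lambda\le\infty$,*

$$\boxed{\ \mathcal I_\lambda[\rho]=\int R\,d\rho-\sum_{c\in\mathcal C}g(c)\,\rho(\{c\})-\int_{-1}^{1}j(m)\,dm\ }\tag{20}$$

*If $\ln h$ is not integrable, the last term is the limit, as $\epsilon\downarrow0$, of the same term computed for $h+\epsilon$.*

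*Proof.* Eq. (19) follows from (16) and properties (a) and (b). For $\lambda>0$, Appendix B shows that

$$\inf_{D\in\mathcal D_\lambda}\rho(D)=\sum_{c\in\mathcal C}g(c)\rho(\{c\})+\mathcal T[h],\qquad \mathcal T[h]\equiv\inf_{u\ \mathrm{admissible}}\int h\,e^{-u}\,dm,\tag{21}$$

and that $\mathcal T[h+\epsilon]\to\mathcal T[h]$. Appendix C constructs the taut string and shows that $\mathcal T[h]=\int j$ when $\ln h$ is integrable. ∎

### C. Discussion

The following reading of (20) for $\lambda=\infty$ is heuristic and is not used in the proofs. The extensive part of the Level 2.5 of [7] is $N\int[j\ln(j/h)-j+R\rho]\,dm$, where $j$ is the current carried by each rail. Without any constraint the optimal current would be $j=h$, which gives (19).

A descending trajectory cannot turn around, however, so the current can only decrease uphill. The optimal current follows $h$ where it can. Elsewhere it has plateaus, each at the geometric mean of $h$ over the plateau. In statistical language, $\ln j$ is the monotone regression of $\ln h$ [18].

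If $h$ increases along a whole hillside, then $\Phi$ is convex and $Y$ is its chord. This hillside then contributes $\ell\exp(\frac1\ell\int_0^\ell\ln h)$ to $\int j$. The geometric mean and the disappearance of the singular part are familiar from Szegő's theorem [19].

## V. Comparison between the Lifted and the Detailed-Balance rate functions

**Corollary 4.**

*(i) The local lifted cost is $R-g=\sqrt{R\,\psi}$. For every $\rho$ and every $\lambda$,*

$$\mathcal I^{DB}[\rho]\le\mathcal I_0[\rho]\le\mathcal I_\lambda[\rho]\le\mathcal I_\infty[\rho]\le\rho(R).\tag{22}$$

*The first inequality is strict unless $\rho$ is carried by $\{V'=0\}\cup\{\pm1\}$.*

*(ii) For $\lambda>0$, one has $\mathcal I_\lambda[\rho]=\mathcal I_0[\rho]$ if and only if $\rho_s$ is carried by $\mathcal C\cup\{\pm1\}$ and $h$ is, up to a null set, non-increasing uphill on each hillside.*

*(iii) The functions $\mathcal I^{DB}$ and $\mathcal I_0$ vanish exactly on the measures carried by the critical points of $V$. For $\lambda>0$, the function $\mathcal I_\lambda$ vanishes exactly on the measures carried by the local minima.*

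*Proof.* (i) With $r=\min(w^+,w^-)$, one has $R-g=\sqrt R(\sqrt R-\sqrt r)$ and $\psi=(\sqrt R-\sqrt r)^2$. This gives the identity, the first inequality and its equality case. The other inequalities follow from (16), because $\mathcal D_\lambda$ increases with $\lambda$.

(ii) By (21),

$$\mathcal I_\lambda[\rho]-\mathcal I_0[\rho]=\int_{[-1,1]\setminus\mathcal C}g\,d\rho_s+\Big(\int h-\mathcal T[h]\Big),$$

and both terms are nonnegative. If $h$ is non-increasing uphill, the function $\Phi$ built from $h+\epsilon$ is concave. It is then its own taut string by Appendix C, so $\mathcal T[h]=\int h$.

Conversely, suppose that $\mathcal T[h]=\int h$. Let $\phi(y)\ge0$ be smooth and supported inside a hillside. The function $u=-t\phi'$ is admissible for small $t>0$, so $\int he^{t\phi'}\ge\int h$. Hence $\int h\phi'\ge0$, that is, $h'\le0$ as a distribution.

(iii) Both $\psi$ and $R-g$ vanish exactly where $V'=0$. For a measure carried by these points, (20) is the sum of $R(m)\rho(\{m\})$ over the local maxima $m$. ∎

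In the ferromagnetic phase, a DB simulation can thus sit on top of the barrier at no extensive cost, whereas $\mathcal I_\infty[\delta_0]=\frac12$.

The ordering (22) concerns histograms seen at macroscopic resolution, and it fails at the lattice scale. At finite $N$ and $\eta_N=0$, the value $I_N[\delta_0]$ is the exit rate, which is $N$ for the DB chain and $N/2$ for the lifted chain. There is therefore no conflict with the absence of a definite ordering found in [7] for perturbations of the narrow equilibrium profile.

## VI. Large deviations at Level 1 for the time-averaged magnetization

We now take the Curie-Weiss rates (3) with $0\le\beta\le1$, and write $\Lambda_\lambda(k)$ for (10) with $O(m)=km$. This function is even. By contraction and convexity, the time average $x=\frac1T\int_0^Tm(t)\,dt$ has the rate function $i_\lambda(x)=\sup_k(kx-\Lambda_\lambda(k))$ at speed $NT$. Define $i^{DB}$ in the same way.

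### A. Dynamical phases and cost of small errors

**Theorem 5.** *Let $k\ge0$ and $k_c=\frac{1-\beta}2$.*

*(i) For every $\lambda$, one has $\Lambda_\lambda(k)=0$ if and only if $k\le k_c$.*

*(ii) For $\lambda>0$, there is a finite freezing threshold $k_f>k_c$ such that $\Lambda_\lambda(k)=k-e^{-\beta}$ if and only if $k\ge k_f$. No such threshold exists for $\lambda=0$ or for the DB chain. For $\beta=0$ and $\lambda=\infty$, one has $k_f=\frac32$.*

*(iii) For $\lambda=\infty$ and $k_c<k<k_f$, the value $\Lambda_\infty(k)$ is the unique $\mu>\max(0,k-e^{-\beta})$ satisfying*

$$\max_{0<b\le1}\ \frac1b\int_0^b dm\,\ln\frac{\sqrt{1-m^2}}{(1+m)e^{-\beta m}+2\mu-2km}=0 .\tag{23}$$

*If $b$ is a maximizer, the probability density on $[0,b]$ proportional to $1/(R+\mu-km)$ maximizes $k\rho(m)-\mathcal I_\infty[\rho]$.*

*(iv) As $x\to0$, the rate functions have the following leading behaviors.*

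| | Detailed-Balance | Lifted, $\lambda=0$ | Lifted, $0<\lambda\le\infty$ |
|---|---|---|---|
| $\beta<1$ | $\frac{(1-\beta)^2}{2}x^2$ | $\frac{1-\beta}{2}\lvert x\rvert$ | $\frac{1-\beta}{2}\lvert x\rvert$ |
| $\beta=1$ | $\frac1{18}x^6$ | $\frac16\lvert x\rvert^3$ | $\frac13\lvert x\rvert^3$ |

### B. Proof for the three dynamical phases

Write $D_\mu=R+\mu-km$. The function $R$ is even, and $R=\frac{1+m}2e^{-\beta m}$ is concave on $[0,1]$. The inequalities $e^{-t}\ge1-t+\frac{t^2}2-\frac{t^3}6$ and $\sqrt{1-m^2}\le1-\frac{m^2}2$ give

$$R-g\ge k_c|m|+\frac{\beta^2}{12}|m|^3 .\tag{24}$$

(i) Property (b) gives $\Lambda_\lambda\ge0$. For $k\le k_c$, Eq. (24) gives $D_\mu>g$ for all $\mu>0$, so $\Lambda_\lambda(k)=0$.

For $k>k_c$, one has $R-km-g=(k_c-k)m+O(m^2)<0$ on some interval $(0,b]$. The first condition of (9) then fails for small $\mu>0$, so $\Lambda_\lambda(k)>0$.

(ii) Positivity of $D_\mu(1)$ gives $\Lambda_\lambda(k)\ge k-e^{-\beta}$. Let $L$ be a Lipschitz constant of $R$, and suppose that $K=k-L\ge\sqrt e$. For $\mu>k-e^{-\beta}$, one has $D_\mu>K(1-m)$, and therefore

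$$\ln(g/D_\mu)\le-\ln\big(K\sqrt{1-m}\big).$$

The right side is negative on $[-1,0]$. On $[0,1]$ it is increasing, its integral is $\frac12-\ln K\le0$, and its positive part has integral $1/(2K^2)$. It is thus admissible for large $k$, and then $\Lambda_\lambda(k)=k-e^{-\beta}$.

Since $\Lambda_\lambda$ is 1-Lipschitz, this equality holds on a half-line $k\ge k_f$. Since $\Lambda_\lambda\ge0$, we have $k_f\ge e^{-\beta}>k_c$.

By contrast, $\Lambda_0(k)=\max(km-R+g)$ and $\Lambda^{DB}(k)=\max(km-\psi)$ always exceed $k-e^{-\beta}$, because $g$ vanishes as a square root at $m=1$.

For $\beta=0$, $k\ge1$ and $\mu\downarrow k-1$, the function $\ln(g/D_\mu)$ is nonpositive on $[-1,0]$. On $[0,1)$ it increases towards $\operatorname{artanh}m-\ln(2k-1)$. This limit is increasing in $m$, with integral $\ln2-\ln(2k-1)$. It satisfies the first condition of (9) exactly when $k\ge\frac32$.

(iii) For $\mu>\max(0,k-e^{-\beta})$, one has $D_\mu>g$ on $[-1,0]$, and $D_\mu>0$ on $[0,1]$ by concavity. Hence $D_\mu\in\mathcal D_\infty$ if and only if

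$$F(\mu)\equiv\sup_{0<b\le1}\frac1b\int_0^b\ln(g/D_\mu)\le0 .$$

The function $F$ is continuous and strictly decreasing on this range of $\mu$. By (i) and (ii), the range contains $\Lambda_\infty(k)$, which is therefore the unique zero of $F$. The supremum is attained at some $b>0$, because $D_\mu(0)>g(0)$.

For this $\mu$ and this $b$, let $\rho=\mathbb 1_{[0,b]}\,dm/(ZD_\mu)$ be normalized. Every $D\in\mathcal D_\infty$ satisfies $\int_0^b\ln D\ge\int_0^b\ln g=\int_0^b\ln D_\mu$. Jensen's inequality gives $\rho(D)\ge b/Z=\rho(D_\mu)$. By (16),

$$\mathcal I_\infty[\rho]=\rho(R-D_\mu)=k\rho(m)-\mu,$$

so $\rho$ is a maximizer.

### C. Proof for the small errors

For $\beta<1$, part (i) says that the right derivative of the convex function $i_\lambda$ at zero is $k_c$.

The functions $i^{DB}$ and $i_0$ are the convex envelopes of $\psi=2g(\cosh V'-1)$ and $R-g=g(e^{|V'|}-1)$. These two functions are positive for $m\ne0$. Near zero they are equivalent to the convex powers listed in the table, and hence so are their envelopes.

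It remains to treat $\beta=1$ and $\lambda>0$. Put $\mu=\zeta k^{3/2}$ with $\zeta>0$ fixed, and let $k\downarrow0$. By (24), $D_\mu>g$ outside the window $0\le m\le\sqrt{12k}$. Inside it, write $m=\sqrt k\,\xi$. Uniformly in $\xi$,

$$\ln\frac g{D_\mu}=2k^{3/2}\Big(\xi-\zeta-\frac{\xi^3}6+o(1)\Big),\qquad\int_0^{\sqrt k\xi}\ln\frac g{D_\mu}=2k^2\xi\Big(\frac\xi2-\zeta-\frac{\xi^3}{24}+o(1)\Big).$$

For small $k$, the function $D_\mu$ is positive and the second condition of (9) holds. The maximum of $\frac\xi2-\frac{\xi^3}{24}$ is $\frac23$, attained at $\xi=2$. So the first condition holds for $\zeta>\frac23$ and fails for $\zeta<\frac23$.

Hence $\Lambda_\lambda(k)\sim\frac23k^{3/2}$. The maximizing $k$ in the Legendre transform tends to zero with $x$, which gives $i_\lambda(x)\sim\frac13|x|^3$. ∎

## VII. Conclusion

We have computed the Level 2 of the Skew-Detailed-Balance Curie-Weiss chain in the thermodynamic limit, without any continuum approximation of the dynamics. Lifting suppresses macroscopic errors through two distinct mechanisms.

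(i) Persistent motion replaces the local cost $\psi$ by $\sqrt{R\psi}$. This halves the exponents governing small errors, and it survives any refreshment satisfying (6).

(ii) One-sided switching adds a nonlocal cost, described by the least concave majorant. This cost penalizes the top of the barrier, produces a freezing transition and doubles the critical amplitude. It disappears entirely under a refreshment that decays only as a power of $N$.

We have not addressed the subextensive terms, which decide the comparison where both rate functions vanish, nor order parameters with several components.

## Appendix A: Large deviation principle in the joint limit

We write $\Lambda$ and $\mathcal I$ for the limits associated with either chain. The argument combines the classical concatenation method [20] with the use of observables having a unique maximizing measure, as in [21].

### 1. Uniform control of the generating function

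There is a constant $C$ such that $\mathbb P_z(z(1)=z')\ge e^{-CN}$ for all states $z,z'$. To see this, join $z$ to $z'$ along the outer cycle of the ladder, or directly for the DB chain. This takes $n\le2N+1$ jumps.

Let $\alpha_0=\min(1,\min\alpha^+,\min\alpha^-)$. Each rate on the path is at least $\alpha_0$ times a positive integer, and no integer is used more than four times. The product of the rates is therefore at least $(\alpha_0/4)^n\,n!$. If $C_0N$ bounds the exit rates, the probability of making exactly these jumps in unit time is at least $e^{-C_0N}(\alpha_0/4)^n$.

Let $f>0$ be the right Perron vector of $\mathcal L+NO$. The Feynman-Kac formula reads

$$e^{T\mu_N}f(z)=\mathbb E_z\big[e^{NT\rho_T(O)}f(z(T))\big].$$

At $T=1$, together with $\mu_N\le N\|O\|_\infty$, it gives $\max f/\min f\le e^{(C+2\|O\|_\infty)N}$. For general $T$, it then gives

$$\Big|\frac1{NT}\ln\mathbb E_ze^{NT\rho_T(O)}-\frac{\mu_N[O]}N\Big|\le\frac{C+2\|O\|_\infty}{T}.\tag{A1}$$

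Thus the first term converges to $\Lambda[O]$ in the joint limit, uniformly in $z$.

### 2. Upper bound

Fix $O$ and $\epsilon>0$. For each $\rho$, choose $O_\rho$ with $\rho(O_\rho)-\Lambda[O_\rho]>\mathcal I[\rho]-\epsilon$. Choose a neighborhood of $\rho$ on which the integrals of $O$ and $O_\rho$ vary by less than $\epsilon$. When $\rho_T$ lies in this neighborhood,

$$e^{NT\rho_T(O)}\le e^{NT(\rho(O)-\rho(O_\rho)+2\epsilon)}\,e^{NT\rho_T(O_\rho)} .$$

Cover a closed set $\mathcal F$ by finitely many such neighborhoods and use (A1). This yields

$$\limsup\frac1{NT}\ln\max_z\mathbb E_z\big[e^{NT\rho_T(O)};\,\rho_T\in\mathcal F\big]\le\max_{\rho\in\mathcal F}\big(\rho(O)-\mathcal I[\rho]\big).\tag{A2}$$

The choice $O=0$ gives the upper bound in (17). The choice $\mathcal F=\mathcal P$, combined with the definition of $\mathcal I$, gives $\Lambda[O]=\max_\rho(\rho(O)-\mathcal I[\rho])$.

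### 3. Lower bound

Define the nonnegative lower semicontinuous function

$$\mathcal J[\rho]=\sup_{\mathcal G\ni\rho\ \mathrm{open}}\ \limsup_{N,T\to\infty}\Big(-\frac1{NT}\ln\min_z\mathbb P_z(\rho_T\in\mathcal G)\Big).$$

We must show that $\mathcal J\le\mathcal I$. If $\theta\mathcal G_1+(1-\theta)\mathcal G_2\subset\mathcal G$ with $0<\theta<1$, the Markov property gives

$$\min_z\mathbb P_z(\rho_T\in\mathcal G)\ge\min_z\mathbb P_z(\rho_{\theta T}\in\mathcal G_1)\ \min_z\mathbb P_z(\rho_{(1-\theta)T}\in\mathcal G_2).$$

Hence $\mathcal J$ is convex.

Mazur's theorem [22] states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. Let $O$ be such a point for $\Lambda$. Every maximizer of $\rho(O)-\mathcal I[\rho]$ is a subgradient of $\Lambda$ at $O$, so there is only one maximizer $\rho_O$.

By (A1) and (A2), the complement of any neighborhood of $\rho_O$ contributes a negligible fraction of $\mathbb E_ze^{NT\rho_T(O)}$, uniformly in $z$. Shrinking the neighborhood gives $\mathcal J[\rho_O]\le\rho_O(O)-\Lambda[O]$.

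The Legendre transform of $\mathcal J$ therefore satisfies $\mathcal J^*\ge\Lambda$ on a dense set. Both sides are 1-Lipschitz, so this holds everywhere. The Fenchel-Moreau theorem gives $\mathcal J=\mathcal J^{**}\le\Lambda^*=\mathcal I$.

### 4. Γ-convergence

We use three standard facts on the compact metrizable convex set $\mathcal P$ [23]. Every sequence of functions has a Γ-convergent subsequence. A Γ-limit of convex functions is convex and lower semicontinuous. Minima converge, also after adding a continuous function.

By (7), any subsequential Γ-limit of $I_N/N$ thus has Legendre transform $\Lambda$. It must equal $\mathcal I$, and Theorem 2 is proved. ∎

## Appendix B: Contribution of the singular part of the empirical measure

Let $\lambda>0$ and $\nu=g\rho$, so that the absolutely continuous part of $\nu$ is $h\,dm$. We prove (21).

If $D\in\mathcal D_\lambda$, then $u=\ln(g/D)$ is admissible and $D\ge g$ on $\mathcal C$. Hence $\rho(D)\ge\nu(\mathcal C)+\int he^{-u}$, which is one inequality.

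For the other, let $u$ be admissible with $\int he^{-u}<\infty$. Fix $\tau\in(0,1)$ and a continuous $\chi\ge0$ that vanishes within a distance $y_0>0$ of $\mathcal C$. Let $\mathcal N$ be a Lebesgue-null Borel set carrying the singular part of $\nu$. Define

$$u_*=\min\big((1-\tau)u-\tau,\ \chi\big)\ \text{ outside }\mathcal N,\qquad u_*=\chi\ \text{ on }\mathcal N.$$

Since $e^{-(1-\tau)u}\le e^{-u}+\tau$ by convexity,

$$\int e^{-u_*}d\nu\le e^\tau\int h\,(e^{-u}+\tau)\,dm+\int e^{-\chi}d\nu.\tag{B1}$$

On each hillside, $\int_0^yu_*\le-\tau y$ and $\int_{y_1}^{y_2}u_*\le(1-\tau)\lambda$. Therefore every $v\le\chi$ with $\|v-u_*\|_{L^1(dm)}\le\tau\min(y_0,\lambda)$ is admissible. For $y\le y_0$, the first condition of (9) holds simply because $v\le0$ there.

Replace $u_*$ by $\max(u_*,-K)$ with $K$ large. This changes it arbitrarily little in $L^1(dm)$ and does not increase the left side of (B1). Approximate the result, almost everywhere for $\nu+dm$, by continuous functions lying between $-K$ and $\chi$. By dominated convergence, there is a continuous admissible $v$ with

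$$\int e^{-v}d\nu\le\int e^{-u_*}d\nu+\tau .$$

Then $D=ge^{-v}+\tau$ belongs to $\mathcal D_\lambda$, and $\rho(D)=\int e^{-v}d\nu+\tau$. Let $\tau\to0$. Then let $\chi\to\infty$ pointwise outside $\mathcal C$, so that $\int e^{-\chi}d\nu\to\nu(\mathcal C)$. Taking the infimum over $u$ proves (21).

The same construction with $\nu=h\,dm$ shows that the infimum defining $\mathcal T[h]$ can be restricted to continuous, hence bounded, functions. It follows that $\mathcal T[h+\epsilon]\downarrow\mathcal T[h]$ as $\epsilon\downarrow0$. ∎

## Appendix C: Explicit minimization via the taut string

The conditions (9) do not couple different hillsides. We work on one of them, with $\lambda>0$ and $\ln h$ integrable.

### 1. First step: from admissible functions to the tube

For an admissible $u$, put

$$U(y)=\int_0^yu,\qquad \tilde U(y)=U(y)-\max_{[y,\ell]}U .$$

The subtracted term is absolutely continuous and non-increasing, so $\tilde U'\ge u$ almost everywhere. By (9), $-\lambda\le\tilde U\le0$ and $\tilde U(0)=\tilde U(\ell)=0$. Conversely, any absolutely continuous function with these bounds and boundary values has an admissible derivative.

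With $Y=\Phi-\tilde U$, one has $he^{-\tilde U'}=e^{Y'}$. The contribution of the hillside to $\mathcal T[h]$ is therefore the infimum of $\int_0^\ell e^{Y'}$ over the tube (18).

### 2. Second step: one function minimizes all convex costs

This property of taut strings is classical [24]. We include a proof for absolutely continuous walls.

Since $\Phi'\in L^1$, the de la Vallée-Poussin criterion gives a strictly convex superlinear $H\ge0$ with $\int H(\Phi')<\infty$. Weak compactness in $L^1$ and lower semicontinuity then give a minimizer $Y$ of $\int H(Y')$ in the tube. It has two properties:

(i) $Y$ is concave near every point where $Y<\Phi+\lambda$;

(ii) $Y$ is convex near every point where $Y>\Phi$.

Indeed, if either failed, a short arc could be replaced by its chord inside the tube. By Jensen's inequality, this would strictly lower $\int H(Y')$.

Now let $Y$ be any function in the tube satisfying (i) and (ii), and fix $t\in\mathbb R$. Since $\lambda>0$, every point satisfies one of the two hypotheses. By compactness, $Y'$ is piecewise monotonic with finitely many pieces. Up to a null set, $\{Y'>t\}$ is thus a finite union of disjoint intervals $[p_i,q_i]$ of positive length.

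If $q_i<\ell$, then $Y$ is not convex near $q_i$, so $Y(q_i)=\Phi(q_i)$. If $p_i>0$, then $Y$ is not concave near $p_i$, so $Y(p_i)=\Phi(p_i)+\lambda$. The values at $0$ and $\ell$ are fixed. Hence every $\tilde Y$ in the tube satisfies $\tilde Y(q_i)-\tilde Y(p_i)\ge Y(q_i)-Y(p_i)$, and

$$\int(Y'-t)_+=\sum_i\int_{p_i}^{q_i}(Y'-t)\le\sum_i\int_{p_i}^{q_i}(\tilde Y'-t)\le\int(\tilde Y'-t)_+ .\tag{C1}$$

We integrate (C1) over $t$ using the identities

$$e^{x}=\int_{\mathbb R}e^t(x-t)_+\,dt,\qquad\sqrt{1+x^2}+x=\int_{\mathbb R}\frac{(x-t)_+}{(1+t^2)^{3/2}}\,dt .$$

The first shows that $Y$ minimizes $\int e^{Y'}$. Since $\int Y'$ is fixed, the second shows that $Y$ minimizes the length, and strict convexity makes this minimizer unique. So $Y$ is the taut string, and $\mathcal T[h]=\int j$.

For $\lambda=\infty$, the function $Y$ is concave by (i), affine wherever it exceeds $\Phi$ by (ii), and equal to $\Phi$ at both ends. It is therefore the least concave majorant of $\Phi$. ∎
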